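\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\VaR}{\operatorname{\mathtt{VaR}}}
\newcommand{\ES}{\operatorname{\mathtt{ES}}}
\newcommand{\PELVE}{\operatorname{\mathtt{PELVE}}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
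\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Worst-case probability equivalent levels of Value at Risk\\[1mm]
and Expected Shortfalls for sums of independent risks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We investigate how large the probability equivalent level of Value at Risk and $n^{\mathrm{th}}$-order Expected Shortfall ($\PELVE_n$) can be for a sum of independent risks. Suppose that each summand is integrable and has $\PELVE_n$ at most $c>1$ at all levels in $(0,1/c]$. We consider the supremum of the $\PELVE_n$ of the sum at a level $\vare$, over all such summands and over their number. As $\vare\downarrow0$, this supremum has a phase transition at $\ee^{H_n}$, the $\PELVE_n$ of the exponential distribution. It is of exact order $\ln(1/\vare)$ if $c\leq\ee^{H_n}$. Otherwise $c$ is the $\PELVE_n$ of a Pareto distribution with some index $\alpha>1$, and the supremum is asymptotic to $K\vare^{-1/(\alpha+1)}$. We identify $K$, and show that two summands attain it asymptotically. We also prove that the property of having a hazard rate that never falls by more than a factor $r$ is preserved under convolution, with the same $r$. This extends the closure theorem of Barlow, Marshall and Proschan. For integrable summands with this property, it gives the best possible bound on the $\PELVE_n$ of the sum, which depends neither on the number of summands nor on the (sufficiently small) level.
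\end{abstract}

\section{Introduction}

The Basel market risk framework replaces Value at Risk ($\VaR$) at the level $0.99$ by Expected Shortfall ($\ES$) at the level $0.975$, so the tail probability is multiplied by $2.5$. The multiplier that would leave the capital of a given risk unchanged is the probability equivalent level of $\VaR$ and $\ES$ ($\PELVE$) of Li and Wang \cite{LiWan}. They proposed the value $\ee$ as the border between light and heavy tails. They also observed that $\PELVE$ tends to be smaller for diversified portfolios than for single assets.

Capital is held against portfolios, so one would like to know what the multipliers of the individual positions say about the multiplier of their sum. For comonotonic positions, the multiplier of the sum lies between the individual ones. This was proved in \cite[Theorem 1]{LiWan}, and by Barczy, Ned\'enyi and S\"ut\H{o} \cite[Theorem 2.4]{BarNedSut} for their higher-order variant $\PELVE_n$. In the present paper we treat independent positions.

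Let $\NN$ and $\RR$ be the sets of positive integers and real numbers, and let $L^1$ be the set of integrable random variables. We write $x^+:=\max(x,0)$, $x^-:=\max(-x,0)$ and $H_n:=\sum_{j=1}^n1/j$. The words increasing and decreasing are used in the weak sense. Throughout, $n\in\NN$ is fixed and $\xi$ is exponentially distributed with parameter $1$.

First, we recall the risk measures in question. The $n^{\mathrm{th}}$-order Expected Shortfall is due to Fuchs et al.\ \cite{FucSchSch}.

\begin{Def}
The Value at Risk of a random variable $X$ at a level $p\in(0,1)$ is $\VaR_X(p):=\inf\{x\in\RR:\PP(X\leq x)\geq p\}$. If $X\in L^1$, then its $n^{\mathrm{th}}$-order Expected Shortfall at a level $p\in[0,1)$ and its $\PELVE_n$ at a level $\vare\in(0,1)$ are
\begin{align*}
 \ES_{X,n}(p)&:=\frac{n}{(1-p)^n}\int_p^1(u-p)^{n-1}\VaR_X(u)\,\dd u,\\
 \Pi_{\vare,n}(X)&:=\inf\big\{c\in[1,1/\vare]:\ES_{X,n}(1-c\vare)\leq\VaR_X(1-\vare)\big\},
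\end{align*}
where $\inf\emptyset:=\infty$.
\end{Def}

The case $n=1$ gives the usual $\ES$ and $\PELVE$. Next, we introduce the quantity to be studied.

\begin{Def}
For $c>1$, let $\cC_n(c)$ be the set of those $X\in L^1$ for which $\Pi_{u,n}(X)\leq c$ for all $u\in(0,1/c]$. The worst-case $\PELVE_n$ of independent sums at a level $\vare\in(0,1)$ is
\[
 \Pi^*_{\vare,n}(c):=\sup\big\{\Pi_{\vare,n}(X_1+\dots+X_N):N\in\NN,\ X_1,\dots,X_N\in\cC_n(c)\text{ independent}\big\}.
\]
\end{Def}

The class $\cC_n(c)$ is invariant under changes of location and scale, so arbitrary positive portfolio weights are covered. No smoothness or regular variation is assumed. By \cite[Examples 4.2 and 4.4]{BarNedSut}, the $\PELVE_n$ of an exponential distribution equals $\ee^{H_n}$ wherever it is finite. For a Pareto distribution with index $\alpha=1/\gamma>1$, the corresponding value can be written as
\begin{equation}\label{gamma}
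 c=\prod_{j=1}^n\Big(1-\frac{\gamma}{j}\Big)^{-1/\gamma}.
\end{equation}
This formula is an increasing bijection between $\gamma\in(0,1)$ and $c\in(\ee^{H_n},\infty)$.

Our main result, Theorem \ref{Thm_main}, states that, as $\vare\downarrow0$,
\[
 \Pi^*_{\vare,n}(c)\asymp\ln\frac1\vare\quad\text{if }1<c\leq\ee^{H_n},\qquad\quad
 \Pi^*_{\vare,n}(c)\sim K_n(c)\,\vare^{-\frac1{\alpha+1}}\quad\text{if }c>\ee^{H_n}.
\]
Here $\asymp$ means that the ratio of the two sides stays between two positive constants, and $K_n(c)$ is expressed through the ruin probabilities of a random walk. Thus diversification can increase $\PELVE_n$ without bound as the level tends to $0$, but only at a rate that holds uniformly in the size of the portfolio. For $n=1$, this rate changes from logarithmic to polynomial exactly at the threshold $\ee$ of Li and Wang.

It is then natural to look for a condition on the summands which keeps the multiplier bounded. Barlow, Marshall and Proschan \cite{BarMarPro} proved that distributions with increasing hazard rate are closed under convolution. Together with \cite[Theorem 2.4]{BarNedSut}, this gives the bound $\ee^{H_n}$ for sums of such risks. In Theorem \ref{Thm_closure} we show that, for every $r\geq1$, the same closure property holds for the distributions whose hazard rate never falls by more than a factor $r$. The constant $r$ does not deteriorate, and hence we obtain a sharp non-asymptotic bound for any number of summands.

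We mention some further related work. For normalized sums of independent copies of a random variable with finite variance, the convergence theorems \cite[Theorem 2]{LiWan} and \cite[Theorem 3.1]{BarNedSut} lead to the normal value at a fixed small level. For a fixed regularly varying distribution, the limit as the level tends to $0$ is described in \cite[Theorem 3]{LiWan} for $n=1$ and in \cite[Section 6]{BarNedSut} for $n=2$. These results are not uniform in the distribution and the level simultaneously. Fiori and Rosazza Gianin \cite{FioGia} extended $\PELVE$ to other pairs of risk measures, and Laudag\'e and Sass \cite{LauSas} to several insurers. Assa et al.\ \cite{AssLinWan} viewed a prescribed $\PELVE$ curve as an integral equation for the quantile function. Our starting point is the corresponding integral inequality. We are not aware of earlier results on $\Pi^*_{\vare,n}(c)$, even for $n=1$.

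The paper is organized as follows. In Section \ref{Sec_quant} we study the quantile functions of the members of $\cC_n(c)$ by means of a random walk. Section \ref{Sec_main} contains the main theorem and its proof. Section \ref{Sec_hazard} is devoted to hazard rates. There we also show that boundedness fails as soon as one admissible summand has no exponential moment and the other is a capped exponential claim. In Appendix \ref{App} we prove a structural result on arbitrary independent sums, which makes our estimates uniform in $N$.

\section{Quantiles of random variables with bounded $\PELVE_n$}\label{Sec_quant}

For a random variable $X$, put
\[
 q_X(u):=\VaR_X(1-u),\quad u\in(0,1),\qquad T_X(x):=q_X(\ee^{-x}),\quad x>0.
\]
Then $q_X(u)\leq z$ if and only if $\PP(X>z)\leq u$. The function $T_X$ is increasing and left-continuous, and $T_X(\xi)$ has the same distribution as $X$.

Let $k(v):=n(1-v)^{n-1}$, $v\in[0,1]$, and let $M$ be the maximum of $n$ independent copies of $\xi$. Recall that $\EE M=H_n$ and $\EE\ee^{\gamma M}=\prod_{j=1}^n(1-\gamma/j)^{-1}$ for $\gamma<1$. For $X\in L^1$, substitution gives
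\begin{equation}\label{ES}
 \ES_{X,n}(1-s)=\frac1s\int_0^sq_X(u)k(u/s)\,\dd u=\EE T_X(M-\ln s),\qquad s\in(0,1].
\end{equation}
Since $\ES_{X,n}$ is continuous and increasing (see \cite[Appendix A]{BarNedSut}), for $s\in[\vare,1]$ we have
\begin{equation}\label{equiv}
 \Pi_{\vare,n}(X)\leq s/\vare\qquad\Longleftrightarrow\qquad\ES_{X,n}(1-s)\leq q_X(\vare).
\end{equation}

Fix $c>1$, put $\ell:=\ln c$, and let $(Z_j)_{j\geq0}$ be a random walk with $Z_0=0$ and steps distributed as $M-\ell$. By \eqref{ES} and \eqref{equiv}, a random variable $X\in L^1$ belongs to $\cC_n(c)$ if and only if
\begin{equation}\label{super}
 \EE T_X(x+Z_1)\leq T_X(x),\qquad x\geq\ell.
\end{equation}
The drift of the walk is $H_n-\ell$, and its sign is the source of the phase transition.

The function $\ee^x\PP(M>x)=\sum_{j=0}^{n-1}(1-\ee^{-x})^j$ increases from $1$ to $n$ on $[0,\infty)$. Hence
\begin{equation}\label{over}
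 \ee^{-z}\leq\PP(M>x+z\mid M>x)\leq n\ee^{-z},\qquad x,z\geq0.
\end{equation}
Conditioning on the last position before the exit, we see that the same bounds hold for the tail of the overshoot of the walk, given that it leaves an interval upwards.

If $c>\ee^{H_n}$, let $\gamma\in(0,1)$ be given by \eqref{gamma}, that is, by $\EE\ee^{\gamma Z_1}=1$, and put
\[
 \psi(v):=\PP\Big(\sup_{j\geq0}Z_j>v\Big),\qquad v\in\RR.
\]
The steps are non-lattice, their mean is negative, and $\EE(|Z_1|\ee^{\gamma Z_1})<\infty$. Hence $\psi(0)<1$, and the inequality of Lundberg and the estimate of Cram\'er (see \cite[Section XIII.5]{Asm}) give
\begin{equation}\label{CL}
 \psi(v)\leq\ee^{-\gamma v},\quad v\in\RR,\qquad\qquad\psi_\infty:=\lim_{v\to\infty}\ee^{\gamma v}\psi(v)\in(0,1].
\end{equation}
We set
\begin{equation}\label{lambda}
 \lambda:=\frac{1-\psi(0)}{\psi_\infty}.
\end{equation}

In the following three lemmas, $X\in\cC_n(c)$ and $T:=T_X$.

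\begin{Lem}\label{Lem_stop}
Let $x>0$ and $x+\ell\leq y\leq b$. Let $p(y)$ be the probability that $(y+Z_j)_{j\geq0}$ first leaves $[x+\ell,b]$ upwards. Then
\[
 T(y)-T(x)\geq p(y)\big(\EE T(b+\xi)-T(x)\big).
\]
\end{Lem}

\noindent{\bf Proof.}
Let $\tau$ be the exit time, which has a finite mean. The steps exceed $-\ell$, so the stopped walk stays above $x$. By \eqref{super}, $T(y+Z_{\min(j,\tau)})-T(x)$, $j\geq0$, is a non-negative supermartingale. Hence $T(y)-T(x)\geq\EE T(y+Z_\tau)-T(x)$. By \eqref{over}, given an upward exit, $y+Z_\tau$ is stochastically larger than $b+\xi$.
\proofend

\begin{Lem}\label{Lem_growth}
Let $g(v):=1+v$ if $c\leq\ee^{H_n}$, and $g(v):=\ee^{\gamma v}$ if $c>\ee^{H_n}$. There is a constant $C$, depending only on $n$ and $c$, such that
\[
 \EE T(x+v+\xi)-T(x-\ell)\leq Cg(v)\big(T(x)-T(x-\ell)\big),\qquad x>\ell,\quad v\geq0.
\]
\end{Lem}

\noindent{\bf Proof.}
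Let $\tau$ be the exit time of $(Z_j)$ from $[0,v]$, and let $p:=\PP(Z_\tau>v)$. By Lemma \ref{Lem_stop}, it is enough to show that $p\geq1/(Cg(v))$. Note that $Z_\tau=Z_1$ on $\{Z_1<0\}$. If $c\leq\ee^{H_n}$, then Wald's identity and \eqref{over} give
\[
 0\leq\EE Z_\tau\leq p(v+n)-\EE Z_1^-.
\]
If $c>\ee^{H_n}$, then the martingale $\ee^{\gamma Z_{\min(j,\tau)}}$ is dominated by the integrable variable $\ee^{\gamma v}+\ee^{\gamma Z_\tau}$, and so
\[
 0=\EE(\ee^{\gamma Z_\tau}-1)\leq p\,\frac{n\ee^{\gamma v}}{1-\gamma}-\EE(1-\ee^{\gamma Z_1})^+.
\]
Since $\PP(Z_1<0)>0$, the assertion follows.
\proofend

The next lemma says that a large mean excess far in the tail forces increments of Pareto size at all much earlier levels, with a precise constant.

\begin{Lem}\label{Lem_sharp}
Let $c>\ee^{H_n}$, $\eta\in(0,1)$, and $m(b):=\EE T(b+\xi)-T(b)$, $b>0$. If $a$ is large enough, depending only on $n$, $c$ and $\eta$, then
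\[
 T(y)-T(y-a)\geq\frac{1-\eta}{\lambda}\,\ee^{-\gamma(b-y)}m(b)\qquad\text{whenever }a<y\leq b-a.
\]
\end{Lem}

\noindent{\bf Proof.}
Let $a>\ell$, $x:=y-a$, $\Delta:=\EE T(b+\xi)-T(x)$ and $\delta:=\psi(b-x-\ell)$. A walk that has left $[x+\ell,b]$ downwards exceeds $b$ later with probability at most $\delta$. So, in Lemma \ref{Lem_stop}, we have $p(y)\geq\psi(b-y)-\delta$ and $p(b)\geq\psi(0)-\delta$. Consequently,
\[
 T(y)-T(x)\geq(\psi(b-y)-\delta)\Delta,\qquad
 m(b)=\Delta-(T(b)-T(x))\leq(1-\psi(0)+\delta)\Delta.
\]
By \eqref{CL}, $\delta\leq\ee^{-\gamma(b-y)}\ee^{-\gamma(a-\ell)}$. Hence
\[
 \ee^{\gamma(b-y)}\,\frac{\psi(b-y)-\delta}{1-\psi(0)+\delta}\to\frac1\lambda\qquad\text{as }a\to\infty,
\]
uniformly in $b-y\geq a$.
\proofend

\section{Worst-case $\PELVE_n$ of independent sums}\label{Sec_main}

\begin{Thm}\label{Thm_main}
Let $n\in\NN$ and $c>1$.
\begin{itemize}
\item[(i)] If $c\leq\ee^{H_n}$, then
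\[
 \frac{c-1}{\ln c}\leq\liminf_{\vare\downarrow0}\frac{\Pi^*_{\vare,n}(c)}{\ln(1/\vare)}
 \leq\limsup_{\vare\downarrow0}\frac{\Pi^*_{\vare,n}(c)}{\ln(1/\vare)}<\infty.
\]
\item[(ii)] If $c>\ee^{H_n}$, then, with $\gamma$ and $\lambda$ given by \eqref{gamma} and \eqref{lambda},
\[
 \lim_{\vare\downarrow0}\vare^{\frac{\gamma}{1+\gamma}}\,\Pi^*_{\vare,n}(c)
 =K_n(c):=\frac{n+\gamma}{1+\gamma}\Big(\lambda\gamma^\gamma(1-\gamma)^{1-\gamma}\Big)^{\frac1{1+\gamma}}.
\]
The limit is the same if only sums of two random variables are allowed.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
Put $L:=\ln(1/\vare)$ and, in case (ii), $\alpha:=1/\gamma$. Steps 1--6 prove the upper bounds, and Steps 7 and 8 the lower bounds. The level $\vare$ is always assumed to be small enough. The letter $C$ denotes constants that may change from line to line. Neither these constants nor the $o(\cdot)$ estimates depend on $N$ or on the summands.

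\medskip\noindent{\sl Step 1: normalization.}
Fix $\eta\in(0,1/2]$. Let $S=X_1+\dots+X_N$ with independent $X_i\in\cC_n(c)$. Suppose that $\Pi_{\vare,n}(S)>s/\vare$, where $C_0L\vare\leq s<1$ and $C_0$ is a large constant. Put $t:=q_S(\vare)$ and $d(u):=t-q_S(u)$. Then $\PP(S>t)\leq\vare$. By \eqref{ES}, \eqref{equiv} and $k\leq n$,
\begin{equation}\label{balance}
 0\leq\int_\vare^sd(u)k(u/s)\,\dd u<n\EE(S-t)^+.
\end{equation}
Multiplying all the summands by the same positive number, we may assume that
\begin{equation}\label{norm}
 n\EE(S-t)^+=\eta^ns.
\end{equation}
The function $d$ is increasing and $\int_{(1-\eta)s}^sk(u/s)\,\dd u=\eta^ns$. So \eqref{balance} implies $0\leq d\leq1$ on $[\vare,(1-\eta)s]$. In particular, the event
\[
 A:=\{t-1\leq S\leq t\}
\]
has probability at least $(1-\eta)s-\vare\geq s/4$.

Let $z_1,\dots,z_N$ be the numbers given by Proposition \ref{Pro_steep} with $\beta=2c$, and put $x_i:=-\ln\PP(X_i>z_i)\in(\ell,\infty]$. Then
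\begin{equation}\label{thresholds}
 \sum_i\ee^{-x_i}\leq\min\Big(1,\frac{CL\vare}{s}\Big),\qquad
 \EE\Big(\sum_i\min(X_i,z_i)-t\Big)^+\leq CL\vare.
\end{equation}
We may assume that $X_i=T_i(\xi_i)$, where $T_i:=T_{X_i}$ and the $\xi_i$ are independent copies of $\xi$. If $x_i=\infty$, then $T_i\leq z_i$. If $x_i<\infty$, then $\PP(X_i\geq z_i-4)>\ee^{-(x_i-\ell)}$, and hence $z_i-4\leq T_i(x_i-\ell)\leq T_i(x_i)\leq z_i$. In this case Lemma \ref{Lem_growth} yields
\begin{equation}\label{growth}
 T_i(x_i+v)\leq\EE T_i(x_i+v+\xi)\leq T_i(x_i)+Cg(v),\qquad v\geq0.
\end{equation}
Finally, let
\[
 G:=\sum_{i:\,\xi_i>x_i}(1+\xi_i-x_i).
\]
We have $\EE\ee^{G/2}\leq\exp(2\ee^{1/2}\sum_i\ee^{-x_i})\leq C$, so Lemma \ref{Lem_exp} gives
\begin{equation}\label{G}
 \EE(G\bone_{\{S>t\}})\leq CL\vare.
\end{equation}

\medskip\noindent{\sl Step 2: the upper bound in (i).}
Take $\eta=1/2$. By \eqref{growth}, $S\leq\sum_i\min(X_i,z_i)+CG$. Hence \eqref{thresholds} and \eqref{G} give $\EE(S-t)^+\leq CL\vare$, and \eqref{norm} implies $s\leq CL\vare$. Thus the assumption of Step 1 cannot hold when $s$ is a sufficiently large multiple of $L\vare$, as desired.

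\medskip\noindent{\sl Step 3: comparison with Pareto variables.}
In Steps 3--6, let $c>\ee^{H_n}$. Let $K>0$ be such that, along a sequence $\vare\downarrow0$, there are sums as in Step 1 with $s=K\vare^{1/(1+\gamma)}$. We have to prove that $K\leq K_n(c)$. Constants may now depend on $K$ and $\eta$. Put
\[
 \Lambda:=s/\vare,\qquad R:=\Lambda^{1-\gamma/2}.
\]
Then $\Lambda$ grows like a positive power of $1/\vare$, $s\asymp\Lambda^{-\alpha}$, and $RL\vare=o(s)$.

Let $m_i(b):=\EE T_i(b+\xi)-T_i(b)$, and, with $\sup\emptyset:=0$, define
\[
 w_i:=\frac1\lambda\sup\big\{\ee^{-\gamma b}m_i(b):x_i\leq b<\infty,\ m_i(b)\geq R\big\},\qquad
 J_i:=w_i\ee^{\gamma\xi_i},\qquad\kappa:=\sum_iw_i^\alpha.
\]
We have $\PP(J_i>z)=\min(1,w_i^\alpha z^{-\alpha})$ for $z>0$. By \eqref{growth}, $w_i\leq C\ee^{-\gamma x_i}$. So, by \eqref{thresholds},
\begin{equation}\label{kappa}
 \kappa\leq CL/\Lambda=o(1),\qquad\kappa R^{-\alpha}\leq CL\Lambda^{-1/2}s=o(s).
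\end{equation}
The definition of $w_i$ gives the upper estimate
\begin{equation}\label{far}
 m_i(b)\leq R+\lambda w_i\ee^{\gamma b},\qquad b\geq x_i.
\end{equation}
Fix $a$ as in Lemma \ref{Lem_sharp}, so large that $R':=R\ee^{-\gamma a}/\lambda\leq R$. We check the lower estimate
\begin{equation}\label{near}
 T_i(y)-T_i(y-a)\geq(1-\eta)w_i\ee^{\gamma y}\qquad\text{if }y>a\text{ and }w_i\ee^{\gamma y}\leq R'.
\end{equation}
Every $b$ occurring in the definition of $w_i$ satisfies $\lambda w_i\ee^{\gamma b}\geq R$, and hence $b\geq y+a$. Applying Lemma \ref{Lem_sharp} and taking the supremum over $b$, we get \eqref{near}.

We split the probability of $\{S>t\}$ by setting
\[
 \theta:=\vare^{-1}\PP\big(S>t,\ \max_iJ_i>R\big)\in[0,1].
\]

\medskip\noindent{\sl Step 4: the contribution of large values of $J_i$.}
We prove that
\begin{equation}\label{step4}
 \EE(S-t)^+\leq\lambda\kappa^\gamma(\theta\vare)^{1-\gamma}+o(s).
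\end{equation}
Define $b_i$ by $w_i\ee^{\gamma b_i}=R$, with $b_i:=\infty$ if $w_i=0$. Since $R\to\infty$, we have $b_i\geq x_i$. Let $X_i^\circ:=T_i(\min(\xi_i,b_i))$ and $S^\circ:=\sum_iX_i^\circ\leq S$. For finite $x\in[x_i,b_i]$, \eqref{far} gives $T_i(x+1)-T_i(x)\leq\ee\,m_i(x)\leq CR$. Therefore $S^\circ\leq\sum_i\min(X_i,z_i)+CRG$, and, by \eqref{thresholds} and \eqref{G},
\[
 \EE(S^\circ-t)^+\leq CRL\vare=o(s).
\]
It remains to estimate the mean of
\[
 W:=(S-t)^+-(S^\circ-t)^+=\big(S-\max(S^\circ,t)\big)^+.
\]
If no $J_i$ exceeds $R$, then $W=0$. Further, $W\leq\sum_i(X_i-X_i^\circ)$, and $\EE(X_i-X_i^\circ)\leq CR\ee^{-b_i}$ by \eqref{far}. By independence, the event that at least two $J_i$ exceed $R$ contributes at most $CR(\kappa R^{-\alpha})^2$ to $\EE W$. This is $o(s)$, by \eqref{kappa} and $Rs\to0$.

Now fix $i$ with $w_i>0$, and condition on values of $\xi_j$, $j\neq i$, such that $J_j\leq R$ for all $j\ne i$. For $\xi_i\geq b_i$, the variable $S^\circ$ is constant, while $S$ is an increasing left-continuous function of $\xi_i$ which equals $S^\circ$ at $b_i$. So there is $b\in[b_i,\infty]$ such that $W>0$ exactly when $\xi_i>b$, and then $W\leq T_i(\xi_i)-T_i(b)$. With $p_i:=\ee^{-b}$, \eqref{far} shows that the conditional mean of $W$ is at most
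\[
 Rp_i+\lambda w_ip_i^{1-\gamma}.
\]
Put $p_i:=0$ if $w_i=0$ or if $J_j>R$ for some $j\neq i$. Since $W>0$ implies $S>t$, we have $\sum_i\EE p_i\leq\theta\vare$. By the inequalities of Jensen and H\"older, the event that exactly one $J_i$ exceeds $R$ contributes at most
\[
 R\vare+\lambda\sum_iw_i(\EE p_i)^{1-\gamma}\leq o(s)+\lambda\kappa^\gamma(\theta\vare)^{1-\gamma}.
\]
This proves \eqref{step4}.

\medskip\noindent{\sl Step 5: the contribution of moderate values of $J_i$.}
Put $\rho:=\eta^{n+1}$ and
\[
 I:=\int_\vare^{(1-\eta)s}(d(u)+\rho)^{-\alpha}\,\dd u.
\]
By Step 1, $I\asymp s$. We prove that
\begin{equation}\label{step5}
 (1-\theta)\vare\geq(1-o(1))(1-\eta)^\alpha\kappa I.
\end{equation}
Call an index $i$ active if $J_i>\rho_0:=\rho\ee^{-\gamma a}$, and let $\nu$ be the number of active indices. Since $\EE\ee^\nu\leq\exp(2\kappa\rho_0^{-\alpha})\leq C$, Lemma \ref{Lem_exp} gives $\EE(\nu\bone_{\{S>t\}})\leq CL\vare$.

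Choose a constant $a'\geq a$ with $(1-\eta)\rho_0\ee^{\gamma a'}>1$. Suppose that $A$ occurs and $\rho_0<J_i\leq R'\ee^{-\gamma a'}$. By \eqref{near}, replacing $\xi_i$ by $\xi_i+a'$ increases $S$ by more than $1$, and $i$ remains active. The density of $\xi+a'$ is at most $\ee^{a'}$ times that of $\xi$, so
\[
 \PP\big(A\cap\{\rho_0<J_i\leq R'\ee^{-\gamma a'}\}\big)\leq\ee^{a'}\PP(S>t,\ i\text{ is active}).
\]
Summing over $i$ and using \eqref{kappa}, we obtain
\begin{equation}\label{active}
 \PP(A\cap\{\nu\geq1\})\leq CL\vare+C\kappa R^{-\alpha}=o(s).
\end{equation}

Let $B_i$ be the event that $S>t$, $J_i\leq R$, and $i$ is the only active index. These events are pairwise disjoint, and they are disjoint from $\{\max_jJ_j>R\}$. Hence $\sum_i\PP(B_i)\leq(1-\theta)\vare$. We estimate $\PP(B_i)$ from below by replacing $\xi_i$ with an independent copy $\xi_i'$, which does not change the joint distribution. Suppose that the original vector belongs to $A\cap\{\nu=0\}$ and that
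\[
 \frac{t-S+\rho}{1-\eta}<w_i\ee^{\gamma\xi_i'}\leq R'.
\]
Then $\xi_i'-a>\xi_i$. By \eqref{near}, the replacement increases the sum by more than $t-S$, so the new vector belongs to $B_i$. Since $\max_iw_i\leq\rho$ by \eqref{kappa}, it follows that
\[
 (1-\theta)\vare\geq\kappa\,\EE\Big[\Big((1-\eta)^\alpha(t-S+\rho)^{-\alpha}-(R')^{-\alpha}\Big)\bone_{A\cap\{\nu=0\}}\Big].
\]
On $A$ we have $\rho\leq t-S+\rho\leq2$, and $\EE[(t-S+\rho)^{-\alpha}\bone_A]\geq I$. Together with \eqref{active} and $R'\to\infty$, this proves \eqref{step5}.

\medskip\noindent{\sl Step 6: the upper bound in (ii).}
By \eqref{balance} and \eqref{norm}, $\int_\vare^s(d(u)+\rho)k(u/s)\,\dd u\leq(1+\eta)\eta^ns$. So H\"older's inequality gives
\[
 \Big(\int_\vare^{(1-\eta)s}k(u/s)^{\frac1{1+\gamma}}\,\dd u\Big)^{1+\gamma}\leq(1+\eta)\eta^ns\,I^\gamma.
\]
By \eqref{norm}, \eqref{step4} and \eqref{step5}, the right-hand side is at most
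\[
 (1+o(1))\frac{1+\eta}{1-\eta}\,n\lambda\,\theta^{1-\gamma}(1-\theta)^\gamma\,\vare.
\]
Here $\theta^{1-\gamma}(1-\theta)^\gamma\leq(1-\gamma)^{1-\gamma}\gamma^\gamma$. Dividing by $\vare$ and letting $\vare\downarrow0$, we get
\[
 K^{1+\gamma}\Big(\int_0^{1-\eta}k(v)^{\frac1{1+\gamma}}\,\dd v\Big)^{1+\gamma}
 \leq\frac{1+\eta}{1-\eta}\,n\lambda\gamma^\gamma(1-\gamma)^{1-\gamma}.
\]
As $\eta\downarrow0$, the left-hand side tends to $K^{1+\gamma}n\big(\frac{1+\gamma}{n+\gamma}\big)^{1+\gamma}$. Hence $K\leq K_n(c)$.

\medskip\noindent{\sl Step 7: the lower bound in (i).}
Let $N:=\lfloor L/\ell\rfloor+1$, and let the $X_i$ be Bernoulli variables with success probability $p:=\vare^{1/N}>1/c$. They belong to $\cC_n(c)$, since $q_{X_i}(u)=1$ for $u\leq1/c$. We have $\PP(S=N)=\vare$ and $q_S(\vare)=N-1$. By \eqref{ES}, $\ES_{S,n}(1-s)>N-1$ for $s=\PP(S\geq N-1)$. Therefore
\[
 \Pi_{\vare,n}(S)\geq\frac{\PP(S\geq N-1)}{\vare}=1+N\Big(\frac1p-1\Big)\sim\frac{c-1}{\ln c}\,L.
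\]

\medskip\noindent{\sl Step 8: the lower bound in (ii).}
Let $0<K<K_n(c)$ and $s:=K\vare^{1/(1+\gamma)}$. The function $(1-x^{-\alpha})^{-(n-1)/(\alpha+1)}$ is decreasing and convex on $(1,\infty)$. Let $\varphi:[0,\infty)\to[1,\infty)$ agree with it for $x\geq1+\eta$, and with its tangent line at $1+\eta$ for $x<1+\eta$. Then $\varphi$ is bounded, decreasing and convex. By dominated convergence, as $\eta\downarrow0$,
\[
 I_1:=\int_0^1\varphi(v^{-\gamma})^{-\alpha}\,\dd v\to\frac{1+\gamma}{n+\gamma},\qquad
 I_2:=\int_0^1\varphi(v^{-\gamma})k(v)\,\dd v\to n\,\frac{1+\gamma}{n+\gamma}.
\]
So we can fix $\eta>0$, $\gamma_1\in(0,\gamma)$ and $\mu\in(\psi(0),1)$ such that
\begin{equation}\label{choice}
 K^{1+\gamma}\psi_\infty I_1^\gamma I_2<n(1-\mu)\gamma_1^\gamma(1-\gamma)^{1-\gamma}.
\end{equation}
Let $U$ be uniformly distributed on $(0,1)$ and independent of $\xi$. Put
\[
 b:=-\ln((1-\gamma)\vare),\qquad D:=\psi_\infty\big((1-\gamma)sI_1/\gamma_1\big)^\gamma,\qquad\zeta:=(s/U)^\gamma,
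\]
and define
\[
 X:=\psi(b-\xi),\qquad Y:=-D\varphi(\zeta)-\mu(1-\zeta)^+,\qquad S:=X+Y.
\]
The function $T_X(x)=\psi(b-x)$ satisfies \eqref{super}, because $\EE\psi(v-Z_1)\leq\psi(v)$ for all $v\in\RR$. The function $T_Y(x)$ is a concave function of $\ee^{\gamma x}$, so it satisfies \eqref{super} by Jensen's inequality. Thus $X,Y\in\cC_n(c)$.

By \eqref{CL}, $\PP(X>z)\leq\vare z^{-\alpha}$ for all $z>0$, and
\[
 \PP(X>z)\leq(1+o(1))\psi_\infty^\alpha(1-\gamma)\vare z^{-\alpha}\qquad\text{as }z\downarrow0,
\]
uniformly in $\vare$. Note that $D\to0$. We split $\PP(S>0)=\PP(X>-Y)$ according to the value of $\zeta$, writing $\zeta_0:=1-\psi(0)/\mu>0$.
\begin{itemize}
\item The event $\{\zeta\geq1\}$ contributes at most $(1+o(1))\psi_\infty^\alpha(1-\gamma)\vare D^{-\alpha}sI_1=(\gamma_1+o(1))\vare$.
\item On $[\zeta_0,1)$, the density of $\zeta$ is at most $Cs$. This range contributes at most $Cs\vare\int_0^\infty(D+\mu y)^{-\alpha}\,\dd y\leq C\vare D=o(\vare)$.
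\item The event $\{\zeta<\zeta_0\}$ contributes at most $\PP(X>\psi(0))=\PP(X=1)=(1-\gamma)\vare$.
\end{itemize}
Since $\gamma_1<\gamma$, we get $\PP(S>0)\leq\vare$, that is, $q_S(\vare)\leq0$. Further,
\[
 \EE S^+\geq(1-\gamma)\vare(1-\mu-D\varphi(0)),\qquad q_S(u)^-\leq q_Y(u)^-=D\varphi((s/u)^\gamma),\quad u\leq s.
\]
Hence, by \eqref{ES},
\begin{align*}
 s\ES_{S,n}(1-s)&\geq k(\vare/s)\EE S^+-sDI_2\\
 &\geq\vare\Big(n(1-\gamma)(1-\mu)-K^{1+\gamma}\psi_\infty(1-\gamma)^\gamma\gamma_1^{-\gamma}I_1^\gamma I_2-o(1)\Big).
\end{align*}
This is positive by \eqref{choice}. So $\Pi_{\vare,n}(X+Y)>s/\vare$ by \eqref{equiv}, which completes the proof.
\proofend

\begin{Ex}[The usual $\PELVE$]
Let $n=1$ and $c=(1-\gamma)^{-1/\gamma}>\ee$. The overshoots of the walk are exponentially distributed, so optional stopping gives $\psi(v)=(1-\gamma)\ee^{-\gamma v}$, $v\geq0$. Thus $\lambda=\gamma/(1-\gamma)$ and
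\[
 \Pi^*_{\vare,1}(c)\sim\gamma\big((1-\gamma)\vare\big)^{-\frac{\gamma}{1+\gamma}}\qquad\text{as }\vare\downarrow0.
\]
For instance, $c=4$ corresponds to $\gamma=1/2$, and $\Pi^*_{\vare,1}(4)\sim(4\vare)^{-1/3}$.
\proofend
\end{Ex}

\begin{Rem}
Theorem \ref{Thm_main} is asymptotic, and the summands in Steps 7 and 8 depend on $\vare$. It does not give the value of $\Pi^*_{\vare,n}(c)$ at a fixed level such as $\vare=0.01$. In part (i) we determine the order of growth, but not the leading constant.
\proofend
\end{Rem}

\section{$\PELVE_n$ and almost increasing hazard rates}\label{Sec_hazard}

By Theorem \ref{Thm_main}, none of the classes $\cC_n(c)$ is closed under independent sums. In this section we exhibit, for every $c\geq\ee^{H_n}$, a subclass that is closed and in which the value $c$ is attained.

\begin{Def}
For $r\geq1$, let $\cH(r)$ be the set of random variables $X$ such that $T=T_X$ satisfies
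\begin{equation}\label{Hr}
 \frac{T(y')-T(y)}{y'-y}\leq r\,\frac{T(x')-T(x)}{x'-x},\qquad0<x<x'\leq y<y'.
\end{equation}
\end{Def}

\begin{Rem}
Suppose that $X$ has a density $f$ which is continuous and positive on an open interval and vanishes outside it. Let $h(x):=f(x)/\PP(X>x)$ be the hazard rate. Then $T'=1/h(T)$, so \eqref{Hr} means that $h(x)\leq rh(y)$ for all $x\leq y$ in this interval. The definition also allows an atom at the right endpoint. The class $\cH(r)$ is closed under increasing concave transformations, such as policy limits, since their secant slopes decrease. It is closed under convergence in distribution as well. Indeed, \eqref{Hr} passes to the continuity points of the limiting quantile function, and then to all points by left-continuity.
\proofend
\end{Rem}

For $r=1$, the next result is the closure theorem of Barlow, Marshall and Proschan \cite{BarMarPro}.

\begin{Thm}\label{Thm_closure}
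Let $r\geq1$. If $X,Y\in\cH(r)$ are independent, then $X+Y\in\cH(r)$.
\end{Thm}

\noindent{\bf Proof.}
First, we reduce the problem to smooth distributions. An increasing function $T$ satisfying \eqref{Hr} is locally Lipschitz, and $T'(y)\leq rT'(x)$ at its points of differentiability $x<y$. For $\delta>0$, put
\[
 T_\delta(x):=\frac1\delta\int_0^\delta T(x+u)\,\dd u+\delta(x+\ln x),\qquad x>0.
\]
This is a continuously differentiable bijection of $(0,\infty)$ onto $\RR$ with $T_\delta'\geq\delta$. It satisfies \eqref{Hr}, and it tends to $T$ pointwise as $\delta\downarrow0$. Since $\cH(r)$ is closed under convergence in distribution, we may assume that $X$ and $Y$ have bounded, continuous and positive hazard rates $h_1$ and $h_2$ on $\RR$. Then $S:=X+Y$ has a continuous and positive hazard rate $h$. We fix $s<t$, and prove that $h(s)\leq rh(t)$.

For $u\in\{s,t\}$ and $x\in\RR$, let
\[
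 P_u(x):=\PP(Y>u-x\mid S>u),\qquad Q_u(x):=\PP(X\leq x\mid S>u).
\]
Both are distribution functions in $x$. By independence,
\[
 W_u(x):=P_u(x)-Q_u(x)=\frac{\PP(X>x)\PP(Y>u-x)}{\PP(S>u)},
\]
and $P_u'(x)=h_2(u-x)W_u(x)$, $Q_u'(x)=h_1(x)W_u(x)$. By the convolution formula, $h(u)$ is the total mass of the measure
\[
 \mu_u(\dd x):=h_1(x)h_2(u-x)W_u(x)\,\dd x=h_1(x)\,\dd P_u(x)=h_2(u-x)\,\dd Q_u(x).
\]

We use the following observation. Let $\nu_1,\nu_2$ be finite measures on an interval $I$ such that $\nu_1(I\cap[x,\infty))\leq\nu_2(I\cap[x,\infty))$ for all $x\in I$. Let $f_1,f_2\geq0$ be continuous, with $f_1(x)\leq rf_2(y)$ whenever $x\leq y$. Then
\begin{equation}\label{obs}
 \int_If_1\,\dd\nu_1\leq r\int_If_2\,\dd\nu_2,
\end{equation}
because the increasing function $\sup_{z\leq x}f_1(z)$ lies between $f_1$ and $rf_2$. The same holds with the order of the real line reversed.

Consider the open sets $O_1:=\{Q_t>Q_s\}$ and $O_2:=\{P_t<P_s\}$. We compare $\mu_s$ and $\mu_t$ on three regions.

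{\sl The region $O_1$.} Let $I=(a,b)$ be a component of $O_1$. We have $Q_s(a)=Q_t(a)$, also if $a=-\infty$. Hence $Q_s(x)-Q_s(a)\leq Q_t(x)-Q_t(a)$ for $x\in I$. Further, $h_2(s-x)\leq rh_2(t-y)$ whenever $y\leq x$. The reversed form of \eqref{obs} gives $\mu_s(I)\leq r\mu_t(I)$.

{\sl The region $O_2\setminus O_1$.} Let $(a,b)$ be a component of $O_2$, and put $\Delta:=Q_t-Q_s$. On $(a,b)$,
\[
 \Delta'+h_1\Delta=h_1(W_t-W_s+\Delta)=h_1(P_t-P_s)<0,
\]
so $\Delta(x)/\PP(X>x)$ is decreasing there. Hence $I:=(a,b)\setminus O_1$ is either empty or an interval with right endpoint $b$. We have $P_s(b)=P_t(b)$, also if $b=\infty$, and therefore $P_s(b)-P_s(x)\leq P_t(b)-P_t(x)$ for $x\in I$. Now \eqref{obs} with $f_1=f_2=h_1$ gives $\mu_s(I)\leq r\mu_t(I)$.

{\sl The complement of $O_1\cup O_2$.} Here $W_s=P_s-Q_s\leq P_t-Q_t=W_t$ and $h_2(s-x)\leq rh_2(t-x)$. So the density of $\mu_s$ is at most $r$ times that of $\mu_t$.

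Adding these inequalities, we get $h(s)=\mu_s(\RR)\leq r\mu_t(\RR)=rh(t)$, as desired.
\proofend

For $r\geq1$, let $\ell_r$ be the unique solution of
\begin{equation}\label{expectile}
 r\EE(M-\ell_r)^+=\EE(M-\ell_r)^-,
\end{equation}
that is, the expectile of $M$ at the level $r/(r+1)$ in the sense of Newey and Powell \cite{NewPow}. Put $c_n(r):=\ee^{\ell_r}$. This function increases continuously from $c_n(1)=\ee^{H_n}$ to infinity.

\begin{Thm}\label{Thm_bound}
Let $r\geq1$, $N\in\NN$, and let $X_1,\dots,X_N\in\cH(r)\cap L^1$ be independent. Then
\[
 \Pi_{\vare,n}(X_1+\dots+X_N)\leq c_n(r),\qquad0<\vare\leq1/c_n(r).
\]
For each such $\vare$, equality is attained.
\end{Thm}

\noindent{\bf Proof.}
Let $S$ be the sum. By Theorem \ref{Thm_closure}, $T:=T_S$ satisfies \eqref{Hr}. Fix $x\geq\ell_r$, and let $\sigma$ be the essential infimum of $T'$ on $(0,x)$. Then $T'\leq r\sigma$ almost everywhere on $(x,\infty)$, and hence
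\[
 T(x+z)-T(x)\leq\sigma(rz^+-z^-),\qquad z>-x.
\]
Substituting $z=M-\ell_r$ and using \eqref{expectile}, we get \eqref{super} with $c=c_n(r)$. For equality, take $x=\ln(1/\vare)$, let $T_{X_1}(y)=r(y-x)^+-(y-x)^-$, and let the other summands be constant.
\proofend

\begin{Ex}
For $n=1$, the number $c=c_1(r)$ solves $c(\ln c-1)=r-1$. For example, $c_1(2)\approx3.591$. A mixture of exponential distributions whose rates differ by a factor of at most $2$ belongs to $\cH(2)$. So every portfolio of independent claims of this kind, with arbitrary scales and policy limits, has $\PELVE$ below $3.6$ at the level $0.01$.
\proofend
\end{Ex}

The members of $\cH(r)$ have exponentially bounded right tails. The next result shows that this restriction cannot be avoided in any class which contains $\cH(1)$ and admits a bound as in Theorem \ref{Thm_bound}.

\begin{Pro}
Let $X\in L^1$ be independent of $\xi$, and suppose that $\EE\ee^{aX}=\infty$ for all $a>0$. Then
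\[
 \limsup_{\vare\downarrow0}\ \sup_{a,b>0}\Pi_{\vare,n}\big(X+\min(\xi/a,b)\big)=\infty.
\]
\end{Pro}

\noindent{\bf Proof.}
For $S:=X+\min(\xi/a,b)$ and $z\geq0$, conditioning on $X$ gives
\[
 \PP(S>b+z)=\ee^{-ab}F(z),\qquad\text{where}\quad F(z):=\EE\big(\ee^{a\min(X-z,b)}\bone_{\{X>z\}}\big).
\]
Let $p:=\PP(X>0)>0$ and $\delta\in(0,p/2)$. By the assumption, for each $a>0$ we can choose $b$ such that $F(0)=p+\delta$. Let $a\downarrow0$. Then $ab\to\infty$, since otherwise dominated convergence would give $F(0)\to p$ along a subsequence. For fixed $z>0$,
\[
 F(z)\leq F(0)-\EE\big(\ee^{a\min(X,b)}\bone_{\{0<X\leq z\}}\big)\leq\ee^{az}F(z),
\]
and hence $F(z)\to\PP(X>z)+\delta$.

Choose $z_0>0$ with $\PP(X>z_0)<\delta$, and put $\vare:=2\delta\ee^{-ab}$ and $s:=p\ee^{-ab}$. For small $a$, we have $q_S(\vare)\leq b+z_0$ and $q_S(s)\geq b$. Since both $q_S$ and $k$ are decreasing,
\[
 \ES_{S,n}(1-s)-b\geq\ES_{S,1}(1-s)-b\geq\frac1s\EE(S-b-z_0)^+=\frac1p\int_{z_0}^\infty F(z)\,\dd z.
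\]
By Fatou's lemma, the right-hand side tends to infinity. Thus $\Pi_{\vare,n}(S)>s/\vare=p/(2\delta)$ for small $a$. Since $\vare\to0$ and $\delta$ is arbitrary, the assertion follows.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Independent sums with a steep tail}\label{App}

In this appendix, $\vare\in(0,1/\ee)$ and $L:=\ln(1/\vare)$.

\begin{Lem}\label{Lem_exp}
Let $Y\geq0$ satisfy $\EE\ee^Y\leq\ee^{aL}$ with some $a\geq0$, and let $\PP(B)\leq\vare$. Then $\EE(Y\bone_B)\leq(a+2)L\vare$.
\end{Lem}

\noindent{\bf Proof.}
Take expectations in $Y\bone_B\leq(a+1)L\bone_B+\ee^{Y-(a+1)L}$.
\proofend

The next proposition requires nothing of the summands except independence. Its first step combines two classical devices. One is the decomposition of a distribution into two-point distributions, used for concentration functions by Kolmogorov and Rogozin (see \cite{Rog} and \cite{AizGerKleWar}). The other is the sprinkling method of percolation theory.

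\begin{Pro}\label{Pro_steep}
For each $\beta\geq2$ there is a constant $C$, depending only on $\beta$, with the following property. Let $X_1,\dots,X_N$ be independent, $S:=\sum_iX_i$ and $t\in\RR$. Suppose that
\[
 \PP(S>t)\leq\vare\qquad\text{and}\qquad p:=\PP(t-1\leq S\leq t)\geq CL\vare.
\]
Then there exist $z_1,\dots,z_N\in\RR$ such that
\begin{itemize}
\item[(i)] $\PP(X_i\geq z_i-4)\geq\beta\PP(X_i>z_i)$ for each $i$,
\item[(ii)] $\sum_i\PP(X_i>z_i)\leq CL\vare/p$,
\item[(iii)] $\EE\big(\sum_i\min(X_i,z_i)-t\big)^+\leq CL\vare$.
\end{itemize}
\end{Pro}

\noindent{\bf Proof.}
Let $A:=\{t-1\leq S\leq t\}$, $\mu_i:=\VaR_{X_i}(1/2)$ and $\chi(x):=\max(-1,\min(x,1))$. The constants $C_1,C_2,C_3$ below are absolute, and $C$ is taken large compared with them and with $\beta$.

\medskip\noindent{\sl Step 1.} We show that
\begin{equation}\label{variance}
 \sum_i\EE\chi(X_i-\mu_i)^2\leq256L.
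\end{equation}
Let $U_i$ be uniformly distributed on $(0,1/2)$, let $\sigma_i$ be fair signs, and let all these variables be independent. We may assume that $X_i=\VaR_{X_i}(U_i)$ if $\sigma_i=-1$, and $X_i=\VaR_{X_i}(U_i+1/2)$ if $\sigma_i=1$. Put
\[
 \delta_i:=\min\big(1,\VaR_{X_i}(U_i+1/2)-\VaR_{X_i}(U_i)\big),\qquad V:=\sum_i\EE\delta_i^2.
\]
Since $|\chi(X_i-\mu_i)|\leq\delta_i$, it is enough to prove $V\leq256L$. Suppose the contrary, and put $\omega:=16/V$. Given all the $U_i$ and $\sigma_i$, change each negative sign $\sigma_i$ to $1$ with probability $\omega\delta_i$, independently. Let $\widetilde S$ be the new sum, and let $\Gamma$ be the sum of $\delta_i$ over the changed indices. Then $\widetilde S\geq S+\Gamma$.

The conditional mean of $\Gamma$ is $\omega\sum_i\delta_i^2\bone_{\{\sigma_i=-1\}}$, and its conditional variance does not exceed this mean. By Chernoff's bound, the conditional mean is at least $4$ outside an event of probability at most $\ee^{-V/16}\leq\vare$. When it is at least $4$, Chebyshev's inequality shows that $\Gamma>1$ with conditional probability at least $5/9$. Hence $\PP(\widetilde S>t)\geq(p-\vare)/2$.

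The joint law of the $U_i$ and the new signs has the density $\Theta:=\prod_i(1+\omega\delta_i\sigma_i)$ with respect to the original one. Since $L\omega\leq1$,
\[
 \EE\Theta^L\leq\prod_i\EE\cosh(L\omega\delta_i)\leq\exp(L^2\omega^2V)\leq\ee^L.
\]
By H\"older's inequality, $\PP(\widetilde S>t)=\EE(\Theta\bone_{\{S>t\}})\leq\ee\,\vare^{1-1/L}=\ee^2\vare$. So $p\leq(2\ee^2+1)\vare$, which contradicts the assumption. This proves \eqref{variance}.

\medskip\noindent{\sl Step 2.} Write $X:=(X_1,\dots,X_N)$. For $y\in\RR^N$, let $\nu(y)$ be the number of indices with $|y_i-\mu_i|>1$, and let
\[
 \Xi(y):=\Big|\sum_i\big(\chi(y_i-\mu_i)-\EE\chi(X_i-\mu_i)\big)\Big|+4\nu(y).
\]
For $y=X$, the sum inside the absolute value has independent, centered and bounded terms, whose total variance is at most $256L$ by \eqref{variance}. Similarly, $\nu(X)$ is a sum of independent indicators with mean at most $256L$. The usual exponential moment bounds and the Cauchy--Schwarz inequality give $\EE\ee^{\Xi(X)}\leq\ee^{C_1L}$. By Markov's inequality and Lemma \ref{Lem_exp},
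\begin{equation}\label{Xi}
 \PP(\Xi(X)>C_2L)\leq\vare,\qquad\EE(\Xi(X)\bone_{\{S>t\}})\leq C_2L\vare.
\end{equation}

Let $X'$ be an independent copy of $X$. Interchanging $X_i$ and $X_i'$, we get
\[
 \PP(A\cap\{X_i'>X_i+2\})\leq\PP(S>t,\ X_i>X_i'+2).
\]
If $X_i>X_i'+2$, then $X_i>\mu_i+1$ or $X_i'<\mu_i-1$. Therefore
\begin{equation}\label{swap}
 \sum_i\PP(A\cap\{X_i'>X_i+2\})\leq\EE(\nu(X)\bone_{\{S>t\}})+256L\vare\leq C_3L\vare.
\end{equation}

Next, let $B_i$ be the set of those $y>\mu_i+1$ for which $\PP(X_i\geq y)<\beta\PP(X_i>y+2)$. For $x\in\RR$ and $y\in B_i\cap[x,\infty)$, we have $\PP(X_i\geq y)\leq\beta\PP(X_i>\max(x,\mu_i)+1)$. Taking the supremum over $y$, we obtain
\[
 \PP(X_i\in B_i,\ X_i\geq x)\leq\beta\PP(X_i>x+1,\ X_i>\mu_i+1).
\]
We apply this conditionally on the other summands, with $x=t-1-\sum_{j\neq i}X_j$. Summing over $i$ gives
\begin{equation}\label{flat}
 \sum_i\PP(A\cap\{X_i\in B_i\})\leq\beta\EE(\nu(X)\bone_{\{S>t\}})\leq\beta C_2L\vare.
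\end{equation}

\medskip\noindent{\sl Step 3.} There exists $y\in\RR^N$ with $t-1\leq\sum_iy_i\leq t$ such that
\[
 \Xi(y)\leq C_2L,\qquad\sum_i\PP(X_i>y_i+2)\leq\frac{2C_3L\vare}{p},\qquad y_i\notin B_i\ \text{ for all }i.
\]
Indeed, by \eqref{Xi}, \eqref{swap} with Markov's inequality, and \eqref{flat}, the parts of $A$ on which $y=X$ violates these conditions have probabilities at most $\vare$, $p/2$ and $\beta C_2L\vare$. Their sum is less than $p$.

Put $z_i:=y_i+2$. Then (ii) holds. If $y_i>\mu_i+1$, then (i) follows from $y_i\notin B_i$. Otherwise $z_i-4\leq\mu_i$, and
\[
 \PP(X_i\geq z_i-4)\geq\frac12\geq\frac{2\beta C_3L\vare}{p}\geq\beta\PP(X_i>z_i).
\]
Finally, for each $i$,
\[
 \min(X_i,z_i)-y_i\leq\chi(X_i-\mu_i)-\chi(y_i-\mu_i)+4\cdot\bone_{\{|X_i-\mu_i|>1\}}+4\cdot\bone_{\{|y_i-\mu_i|>1\}}.
\]
If both indicators vanish, then the right-hand side equals $X_i-y_i$. Otherwise it is at least $2$, while the left-hand side is at most $2$. Summing over $i$, we get
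\[
 \sum_i\min(X_i,z_i)-t\leq\Xi(X)+\Xi(y)\leq\Xi(X)+C_2L.
\]
The left-hand side can be positive only on $\{S>t\}$, so (iii) follows from \eqref{Xi}.
\proofend

\end{document}
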